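\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wall}{\vec{w}}
\newcommand{\w}[1]{w^{(#1)}}

\begin{document}

\title[A short convergence proof for linear convolutional networks]
{A short proof of convergence of gradient flow for linear convolutional networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Training a linear convolutional network is a non-convex problem whose sublevel
sets are unbounded. Diederen, Rauhut and Terstiege proved that the gradient flow
nevertheless converges to a critical point for a large class of loss functions
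and non-degenerate data. Most of their work goes into bounding the filters by
means of estimates for complex roots of polynomials. In this article we give a
short proof of their theorem in its full generality, without polynomials. We use
only that a convolution with a nonzero filter is surjective and that the squared
norms of all filters change by the same amount along the flow.
\end{abstract}

\maketitle

\section{Introduction}

Convolutional neural networks are a standard tool for processing images and
signals. Their filters are fitted to data by running a gradient method on an
empirical risk. This risk is in general neither convex nor coercive, so it is not
clear in advance that the parameters converge, or even that they stay bounded.
Both difficulties are already present when the activation function is the
identity, and such linear networks have become a common test case.

For linear fully connected networks and the square loss, convergence of the
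gradient flow to a critical point was shown in \cite{BRTW,CLC} under
non-degeneracy assumptions. The method is to bound the trajectory with the help
of conserved quantities and then to apply {\L}ojasiewicz' theorem. The rank
assumption on the data made in \cite{BRTW} was removed in
\cite[Proposition~4]{JL}. The geometry of linear convolutional networks (LCNs)
was developed in \cite{KMMT,KMST} by identifying filters with polynomials. On
this basis Diederen, Rauhut and Terstiege \cite{DRT} proved convergence of the
gradient flow for LCNs. Their theorem is used in \cite{AKR}, and we are not aware
of another proof of it.

Our aim is to give a much shorter proof. We keep the general method, but replace
the boundedness argument, which is the substance of \cite{DRT}, by a few lines of
linear algebra and calculus. The individual ingredients are known and are
credited where they appear. Our contribution is the observation that they
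suffice.

\subsection{Linear convolutional networks}

We use the setting of \cite{DRT,KMMT}. Write $[N]=\{1,\dots,N\}$, let
$\|\cdot\|_2$ be the Euclidean norm, and let $\|\cdot\|_1$ be the sum of the
absolute values of the entries of a vector or matrix. An \emph{architecture} of
depth $N$ consists of positive integers $d_0,\dots,d_N$ (dimensions),
$k_1,\dots,k_N$ (widths) and $s_1,\dots,s_N$ (strides) with
$d_{i-1}=(d_i-1)s_i+k_i$. It is fixed throughout. A \emph{filter}
$\w{i}\in\R^{k_i}$ determines the \emph{convolutional matrix}
$W^{(i)}\in\R^{d_i\times d_{i-1}}$ through
\begin{equation}\label{eq:conv}
 (W^{(i)}x)_j=\sum_{n=1}^{k_i}\w{i}_n\,x_{(j-1)s_i+n},\qquad j\in[d_i].
\end{equation}
The LCN with parameters $\wall=(\w{1},\dots,\w{N})\in\R^{\bar k}$, where
$\bar k=k_1+\dots+k_N$, is the linear map
\[
 \Pi(\wall)=W^{(N)}\cdots W^{(1)}.
\]
Applying \eqref{eq:conv} twice gives
\begin{equation}\label{eq:comp}
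 (W^{(2)}W^{(1)}x)_j=\sum_{n=1}^{k_2}\sum_{l=1}^{k_1}
 \w{2}_n\w{1}_l\,x_{(j-1)s_1s_2+(n-1)s_1+l},
\end{equation}
which is a convolution of stride $s_1s_2$ and width $(k_2-1)s_1+k_1$. By
induction $\Pi(\wall)$ is convolutional, cf.\ \cite[Proposition~2.2]{KMMT}. Its
filter $\pi(\wall)$ is called the \emph{final filter}. The maps $\Pi$ and $\pi$
are linear in each $\w{i}$. In particular they are continuous, and
\begin{equation}\label{eq:scale}
 \pi(\lambda_1\w{1},\dots,\lambda_N\w{N})=\lambda_1\cdots\lambda_N\,\pi(\wall)
 \qquad\text{for all }\lambda_1,\dots,\lambda_N\in\R.
\end{equation}

\subsection{Learning via gradient flow}

Let $X=(x_1,\dots,x_m)\in\R^{d_0\times m}$ contain the training inputs and
$Y=(y_1,\dots,y_m)\in\R^{d_N\times m}$ their labels. A loss function
$\ell:\R^{d_N}\times\R^{d_N}\to\R$ gives rise to the empirical risk
\begin{equation}\label{eq:risk}
 \cL(\wall)=\sum_{j=1}^m\ell\bigl(\Pi(\wall)x_j,y_j\bigr),
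\end{equation}
which depends on $\wall$ only through $\pi(\wall)$. Training is modelled by the
gradient flow
\begin{equation}\label{eq:flow}
 \frac{d}{dt}\wall(t)=-\nabla\cL(\wall(t)),\qquad \wall(0)=\wall_0.
\end{equation}

\subsection{Main result}

For the square loss, the theorem of \cite{DRT} reads as follows.

\begin{theorem}\label{th:square}
Let $\ell(z,y)=\|z-y\|_2^2$ and let $XX^\top$ be invertible. Then for every
$\wall_0$ the solution of \eqref{eq:flow} exists for all $t\ge0$ and tends to a
critical point of $\cL$ as $t\to\infty$.
\end{theorem}

We prove the general statement \cite[Theorem~3.4]{DRT}, with unchanged
hypotheses, as Theorem~\ref{th:main}. Its application to concrete losses
\cite[Theorem~3.8]{DRT} is Theorem~\ref{th:losses}, which contains
Theorem~\ref{th:square}. The condition on $X$ is the one imposed in
\cite[Theorem~3.8]{DRT}. It is not repeated in the introductory statement
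\cite[Theorem~1.2]{DRT}, but Example~\ref{ex:rank} shows that it cannot be
omitted.

The idea of the proof is this. The squared norms of the filters all change by the
same amount $\rho(t)$. If $\rho(t)$ is large, then every filter is large. A
composition of nonzero convolutions is surjective, hence nonzero, so by
compactness and scaling the final filter is large too. This is impossible,
because the risk controls the final filter and does not increase.

This argument takes the place of Proposition~2.1 and Lemmas~2.2, 2.3, 2.4 and~3.5
of \cite{DRT}. There the final filter is split into complex linear factors of
controlled size, the factors are distributed among the layers, and the squared
norm of the first filter is estimated as a root of a further polynomial. Our
proof of Theorem~\ref{th:main} quotes only the basic existence and continuation
theorems for ordinary differential equations. To verify its hypotheses for
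concrete losses we quote, as \cite{DRT} does, {\L}ojasiewicz' inequality for
analytic functions.

\subsection{Structure of the paper}

Section~\ref{sec:conv} bounds the final filter from below.
Section~\ref{sec:flow} proves the convergence theorem and applies it to specific
losses. The appendix contains the classical passage from boundedness to
convergence.

\section{Convolutions and surjectivity}\label{sec:conv}

The next lemma is the only place where we need more about convolutions than
multilinearity.

\begin{lemma}\label{lem:lower}
There is a constant $\gamma>0$, depending only on the architecture, such that
\begin{equation}\label{eq:lower}
 \|\pi(\wall)\|_1\ge\gamma\prod_{i=1}^N\|\w{i}\|_2
 \qquad\text{for all }\wall\in\R^{\bar k}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\w{i}\ne0$ and that its first nonzero entry has index $n$. By
\eqref{eq:conv}, the first nonzero entry in row $j$ of $W^{(i)}$ lies in column
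$(j-1)s_i+n$, which increases strictly with $j$. Thus $W^{(i)}$ is in row echelon
form without zero rows, and so it is surjective. If all filters are nonzero, it
follows that $\Pi(\wall)$ is surjective, and in particular $\pi(\wall)\neq0$.

The continuous function $\|\pi(\wall)\|_1$ therefore has a positive minimum
$\gamma$ on the compact set where $\|\w{1}\|_2=\dots=\|\w{N}\|_2=1$. Writing each
filter as its norm times a unit vector and using \eqref{eq:scale} gives
\eqref{eq:lower}.
\end{proof}

The first paragraph of this proof is an observation of Shahverdi, Marchetti and
Kohn \cite[Lemma~4.1 and Corollary~4.2]{SMK}, who use it to pass to a projective
parametrization of the network. The second is the usual compactness argument for
multilinear maps. In the language of polynomials, \eqref{eq:lower} is a
qualitative form of the classical inequality of Gelfond and Mahler for the norm
of a product, see \cite{Mahler}. That inequality also provides an explicit
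constant, which we do not need.

\section{Gradient flows for training linear convolutional networks}
\label{sec:flow}

We first recall why it is enough to bound the trajectory, and then derive the
bound from Lemma~\ref{lem:lower}.

\subsection{{\L}ojasiewicz' gradient inequality}

\begin{definition}
A differentiable function $f:\R^n\to\R$ satisfies the \emph{{\L}ojasiewicz
gradient inequality} (LGI) at $x^*$ if there are $c,r>0$ and $\mu\in[0,1)$ with
\begin{equation}\label{eq:lgi}
 |f(x)-f(x^*)|^\mu\le c\,\|\nabla f(x)\|_2
 \qquad\text{whenever }\|x-x^*\|_2<r.
\end{equation}
\end{definition}

The choice of norm affects only the constants. A real analytic function satisfies
the LGI at every point \cite{Loj65}. The following consequence of the LGI is also
due to {\L}ojasiewicz \cite{Loj84}, see \cite[Theorem~2.2]{AMA}. It is quoted in
\cite{DRT}; we reproduce the standard proof in the appendix.

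\begin{theorem}\label{th:loj}
Let $f\in C^1(\R^n)$ satisfy the LGI at every point. Then every bounded solution
$x:[0,\infty)\to\R^n$ of $\dot x=-\nabla f(x)$ converges to a critical point
of~$f$.
\end{theorem}

\subsection{Convergence of the gradient flow}

We need the conservation law of \cite[Proposition~5.13]{KMMT}, which is also used
in \cite{DRT}. It is usually stated for differences between layers. For us it is
more convenient to compare each filter with its own initial value.

\begin{lemma}\label{lem:rho}
Let $\cL$ be continuously differentiable and let $\wall(t)$ solve
\eqref{eq:flow}. Then
\[
 \rho(t):=\|\w{i}(t)\|_2^2-\|\w{i}(0)\|_2^2
\]
does not depend on $i\in[N]$.
\end{lemma}

\begin{proof}
By \eqref{eq:scale}, the function
$\lambda\mapsto\cL(\w{1},\dots,\lambda\w{i},\dots,\w{N})$ is the same for every
$i$. Hence so is its derivative at $\lambda=1$, which is
$\langle\w{i},\nabla_{\w{i}}\cL(\wall)\rangle$. Along the flow this quantity
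equals $-\frac12\frac{d}{dt}\|\w{i}(t)\|_2^2$. Now integrate from $0$ to $t$.
\end{proof}

We can now prove \cite[Theorem~3.4]{DRT}, with the additional estimate
\eqref{eq:bound}.

\begin{theorem}\label{th:main}
Let the risk $\cL$ in \eqref{eq:risk} be of class $C^2$ and satisfy the LGI at
every point, and let $\wall_0\in\R^{\bar k}$.
\begin{enumerate}
\item The problem \eqref{eq:flow} has a unique maximal solution, defined on an
open interval $I\ni0$.
\item Assume in addition that for some non-decreasing $g:\R\to[0,\infty)$,
\begin{equation}\label{eq:g}
 \|\pi(\wall)\|_1\le g(\cL(\wall))\qquad\text{for all }\wall\in\R^{\bar k},
\end{equation}
and put $T=g(\cL(\wall_0))$. Then $[0,\infty)\subset I$, we have
\begin{equation}\label{eq:bound}
 \|\w{i}(t)\|_2^2\le\|\w{i}(0)\|_2^2+(T/\gamma)^{2/N}
 \qquad\text{for all }t\ge0,\ i\in[N],
\end{equation}
with $\gamma$ from Lemma~\ref{lem:lower}, and $\wall(t)$ converges to a critical
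point of $\cL$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\nabla\cL$ is locally Lipschitz, (1) is the Picard--Lindel\"of theorem.

For (2), let $t\in I$ with $t\ge0$. The risk does not increase along the flow,
its derivative being $-\|\nabla\cL\|_2^2$. So \eqref{eq:g} gives
$\|\pi(\wall(t))\|_1\le T$. By Lemma~\ref{lem:rho} we have
$\|\w{i}(t)\|_2^2\ge\rho(t)$ for all $i$. If $\rho(t)>0$, then
Lemma~\ref{lem:lower} yields
\[
 \gamma\,\rho(t)^{N/2}\le\gamma\prod_{i=1}^N\|\w{i}(t)\|_2
 \le\|\pi(\wall(t))\|_1\le T.
\]
Whatever the sign of $\rho(t)$, we conclude that $\rho(t)\le(T/\gamma)^{2/N}$,
which is \eqref{eq:bound} on $I\cap[0,\infty)$. A maximal solution that stays
bounded in forward time exists for all $t\geq0$, and Theorem~\ref{th:loj} shows
that it converges to a critical point.
\end{proof}

The same proof applies to convolutions of $D$-dimensional signals, as considered
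in \cite{AKR}. In that case the indices in \eqref{eq:conv} and \eqref{eq:comp}
are multi-indices with componentwise arithmetic. If we order them
lexicographically, the map $j\mapsto(j-1)s_i+n$ is still strictly increasing, so
Lemma~\ref{lem:lower} and Theorem~\ref{th:main} hold as written.

\subsection{Loss functions with convergent gradient flow}

All losses treated in \cite{DRT} have the form
$\ell(z,y)=\sum_{j=1}^{d_N}h(z_j-y_j)$, where $h:\R\to\R$ is real analytic and
\begin{equation}\label{eq:h}
 |u|\le h(u)+C\qquad\text{for all }u\in\R
\end{equation}
with a constant $C$. They are listed in the following table, where
$\alpha,\delta>0$, $\beta>-2$ and $\theta=\min\{1,1+\beta/2\}$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
loss & $h(u)$ & $C$\\
\hline
square & $u^2$ & $1$\\
$\ell_p$ with $p\ge2$ even & $u^p/p$ & $1$\\
pseudo-Huber & $\sqrt{\delta^2+u^2}$ & $0$\\
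generalized Huber & $\alpha^{-1}\log(e^{\alpha u}+e^{-\alpha u}+\beta)$
 & $\alpha^{-1}\log(1/\theta)$\\
$\log$-$\cosh$ & $\alpha^{-1}\log\cosh(\alpha u)$ & $\alpha^{-1}\log2$\\
\hline
\end{tabular}
\end{center}
In the first two rows \eqref{eq:h} follows from Young's inequality, and in the
third it is clear. For the last two rows, put $E=e^{\alpha u}+e^{-\alpha u}$.
Since $E\ge2$ and $E\ge e^{\alpha|u|}$, we have
$E+\beta\ge\theta E\ge\theta e^{\alpha|u|}$ and
$\cosh(\alpha u)\ge\frac12e^{\alpha|u|}$.

\begin{theorem}\label{th:losses}
Let $XX^\top$ be invertible and let $\ell(z,y)=\sum_jh(z_j-y_j)$ with a real
analytic function $h$ satisfying \eqref{eq:h}. Then for every $\wall_0$ the
solution of \eqref{eq:flow} exists and is bounded on $[0,\infty)$, and it
converges to a critical point of $\cL$.
\end{theorem}

\begin{proof}
The risk $\cL$ is analytic, so it is of class $C^2$ and satisfies the LGI at
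every point. Summing \eqref{eq:h} over the entries of $\Pi(\wall)X-Y$ gives
$\|\Pi(\wall)X-Y\|_1\le\cL(\wall)+Cmd_N$. The matrix $Z=X^\top(XX^\top)^{-1}$ is
a right inverse of $X$, and $\|\cdot\|_1$ is submultiplicative. Therefore
\[
 \|\pi(\wall)\|_1\le\|\Pi(\wall)\|_1\le\|\Pi(\wall)X\|_1\|Z\|_1
 \le\bigl(\cL(\wall)+Cmd_N+\|Y\|_1\bigr)\|Z\|_1 .
\]
Thus \eqref{eq:g} holds with $g(u)=\max\{0,\,u+Cmd_N+\|Y\|_1\}\,\|Z\|_1$, and
Theorem~\ref{th:main} applies.
\end{proof}

We close by showing that some condition on the data is needed even for the square
loss, in contrast to the fully connected case \cite{JL}. The example is a
rank-one version of the matrix completion problem of Razin and Cohen
\cite[Section~4.1]{RC}.

\begin{example}\label{ex:rank}
Take $N=2$, dimensions $(4,2,1)$, widths $(2,2)$ and strides $(2,1)$, and write
$a=\w{1}$, $b=\w{2}$. Then $\Pi(a,b)=(a_1b_1,\,a_2b_1,\,a_1b_2,\,a_2b_2)$. Let
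the inputs be the first three standard basis vectors of $\R^4$, with labels
$0,1,1$. The square loss gives
\[
 \cL=(a_1b_1)^2+(a_2b_1-1)^2+(a_1b_2-1)^2,\qquad
 a_1\frac{\partial\cL}{\partial a_1}-b_2\frac{\partial\cL}{\partial b_2}
 =2(a_1b_1)^2 .
\]
Every critical point thus has $a_1=0$ or $b_1=0$, and hence $\cL\ge1$. At
$a=b=(\frac12,2)$ we have $\cL=\frac1{16}$. Since the risk does not increase, the
flow started there cannot converge to a critical point.
\end{example}

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{th:loj}}

Being bounded, $x(t)$ has an accumulation point $x^*$ as $t\to\infty$. The
function $\phi(t)=f(x(t))-f(x^*)$ satisfies
$\dot\phi=-\|\nabla f(x)\|_2^2=-\|\dot x\|_2^2$, so it is non-increasing with
limit $0$. If $\phi$ vanishes at some time, then $\phi$ and $\dot x$ vanish from
that time on, and $x(t)=x^*$ for all large $t$.

Otherwise $\phi>0$ throughout. Take $c,r,\mu$ as in \eqref{eq:lgi} and put
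$\psi=\frac{c}{1-\mu}\phi^{1-\mu}$, so that $\psi>0$ and $\psi(t)\to0$. At all
times with $\|x(t)-x^*\|_2<r$ we have
\[
 -\dot\psi=c\,\phi^{-\mu}\|\nabla f(x)\|_2^2\ge\|\nabla f(x)\|_2=\|\dot x\|_2 .
\]
Given $\varepsilon\in(0,r)$, choose $t_0$ with
$\|x(t_0)-x^*\|_2+\psi(t_0)<\varepsilon$. If there were a first time $t_1>t_0$
with $\|x(t_1)-x^*\|_2=\varepsilon$, we would obtain the contradiction
\[
 \varepsilon\le\|x(t_0)-x^*\|_2+\int_{t_0}^{t_1}\|\dot x\|_2\,dt
 \le\|x(t_0)-x^*\|_2+\psi(t_0)<\varepsilon .
\]
Hence $\|x(t)-x^*\|_2<\varepsilon$ for all $t\ge t_0$.

In both cases $x(t)\to x^*$. Consequently
$\dot\phi(t)\to-\|\nabla f(x^*)\|_2^2$, and since $\phi\ge0$ this forces
$\nabla f(x^*)=0$. \qed

\end{document}
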